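# On Proximal Point methods with constant relative errors in which the hybrid step is optional

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a coercive convex function is minimized by the Proximal Point method with a constant relative error tolerance $\sigma$, the iterates are bounded if the hybrid step is always taken, and also if it is never taken. We show that they may diverge, in finite dimension and for every $\sigma\in(0,1)$, if the hybrid step is taken only in some iterations and the regularization parameters $\lambda_k$ vary. We also determine, up to constant factors, how small such an example can be. As $\sigma\to0$, the least dimension has order $\log(1/\sigma)$, and the least value of $\log(\sup\lambda_k/\inf\lambda_k)$, over all coercive convex functions on Hilbert spaces, has order $\sigma^{-2}$.

**Keywords:** proximal point method, relative error, hybrid steps, self-contracted sequences.

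## 1 Introduction

The Proximal Point method goes back to Martinet [8] and Rockafellar [9]. Throughout the paper, $H$ is a real Hilbert space, $g:H\to\mathbb R\cup\{\infty\}$ is proper, closed and convex and has minimizers, and $\{\lambda_k\}$ is a bounded positive sequence. We call $g$ *coercive* if its sublevel sets are bounded. The exact method is
$$z^{k+1}=P_k(z^k),\qquad P_k=(I+\lambda_k^{-1}\partial g)^{-1}.$$
The inexact versions in [9] require summable tolerances.

Solodov and Svaiter [11, 12] replaced these by one fixed tolerance $\sigma\in(0,1)$. A pair $(\tilde z^k,\tilde v^k)$ is accepted when
$$\tilde v^k\in\partial g(\tilde z^k),\qquad e^k=\tilde v^k+\lambda_k(\tilde z^k-z^k),\qquad \|e^k\|\le\sigma\lambda_k\|\tilde z^k-z^k\|.\tag{1}$$
The next iterate comes from one of two *hybrid steps*:
$$z^{k+1}=z^k-\frac{\langle\tilde v^k,z^k-\tilde z^k\rangle}{\|\tilde v^k\|^2}\,\tilde v^k\qquad(\textit{Projection}),\tag{2}$$
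$$z^{k+1}=z^k-\lambda_k^{-1}\tilde v^k\qquad(\textit{Extragradient}).\tag{3}$$
Neither step increases the distance to any minimizer, and both methods converge weakly to a minimizer.

Skipping the hybrid step means taking the *plain step*
$$z^{k+1}=\tilde z^k.\tag{4}$$
For general monotone operators this can cause divergence in the plane [11]. Gárciga Otero, Iusem and Svaiter [5] proved that (1), (4) can generate unbounded sequences in the optimization case too. Their function is $g(x,t)=f(x)$ on $\ell^2\times\mathbb R$, where $f$ is Güler's function [6]. An exact sequence for $f$ has infinite length, and the errors turn this length into a drift of $t$.

That example is infinite dimensional and is not coercive. The lack of coercivity is unavoidable, because a plain step satisfies
$$g(z^k)-g(z^{k+1})\ge\langle\tilde v^k,z^k-z^{k+1}\rangle\ge(1-\sigma)\lambda_k\|z^{k+1}-z^k\|^2.\tag{5}$$
For coercive functions, then, each of the two policies keeps the iterates bounded, and the hybrid step appears to be optional. This suggests the following *mixed method*:

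1. Choose $z^0\in H$.
2. Given $z^k$, find a pair satisfying (1).
3. Define $z^{k+1}$ by any one of (2), (3), (4). If $\tilde v^k=0$, then $\tilde z^k=z^k$, and we set $z^{k+1}=z^k$.

We address two questions.

1.) Are the iterates of the mixed method bounded, at least for coercive functions in finite dimension?

2.) If not, how small can the dimension $n$ of a counterexample be? How small can a bound $\kappa$ on $\sup\lambda_k/\inf\lambda_k$ be?

The first answer is negative for every $\sigma$. Thus inserting hybrid steps can make a convergent method diverge. For coercive functions, our results are as follows.

| Restriction | Divergence is possible if | The iterates are always bounded if |
|---|---|---|
| $H=\mathbb R^n$, $n\ge2$ | $\sigma^2/(1-\sigma^2)>2^{1-n/2}$ | $\sigma\le(n+1)^{-2}16^{-n-4}$ |
| $\sup\lambda_k/\inf\lambda_k\le\kappa$ | $\sigma\sqrt{4+\log_2\kappa}\ge31$ | $\sigma\sqrt{4+\log_2\kappa}\le1/108$ |

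As $\sigma\to0$, the least $n$ therefore has order $\log(1/\sigma)$, and the least $\log\kappa$ has order $\sigma^{-2}$. The two orders are attained by different examples, and we have not optimized the constants.

Our examples use the drift mechanism of [5]. The new observation is that a hybrid step can send the iterate back to the beginning of a path, so that one path of finite length can be used forever.

The bound on the dimension uses self-contracted sequences. Their length is controlled by the mean width argument of Manselli and Pucci [7]. See [2] for the exact Proximal Point method and [3] for relaxations of self-contractedness. We also recall announcements, by S. Bubeck and collaborators, of exponential upper and lower bounds for such lengths. We claim no novelty for Propositions 1 and 4, which give bounds of this type. The bound on $\kappa$ rests on Proposition 7, a dimension-free length estimate for proximal sequences with arbitrary errors.

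## 2 Answering the first question

We say that $x^0,\dots,x^N$, with $N\ge1$, is *obtuse* if consecutive points are distinct and
$$\langle x^k-x^{k-1},x^j-x^k\rangle>0\qquad(1\le k<j\le N).$$
Its length is $\sum_k\|x^k-x^{k-1}\|$.

**Proposition 1.** *For every $m\ge1$ and $L<2^{(m-1)/2}$ there is an obtuse sequence in $\mathbb R^m$ with $\|x^0\|=1$, $x^N=0$ and length greater than $L$.*

*Proof.* For $m=1$ take the two points $1,0$. Fix $\alpha\in(0,1)$. It suffices to show that, with one more coordinate, the length of an obtuse sequence can be multiplied by $\sqrt{1+\alpha^2}$ without moving its endpoints.

Let $d^k$ be the unit vector along $x^k-x^{k-1}$. Take $\delta>0$ with $\langle d^k,x^j-x^k\rangle\ge\delta$ for $k<j$. Divide the segment $[x^{k-1},x^k]$ into an even number of pieces of equal length $s_k$, where
$$s_1<\delta,\qquad s_{k+1}<(1-\alpha^2)s_k,$$
and put $s_{N+1}=0$. Give the successive division points of this segment the new coordinates $0,\,(-1)^k\alpha s_k,\,0,\dots,(-1)^k\alpha s_k,\,0$. The length is multiplied by $\sqrt{1+\alpha^2}$.

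Consider a new step over the $k$-th segment. It has direction $(d^k,\epsilon\alpha)$, with $\epsilon=\pm1$, and ends at a point $(x,y)$. For each later point $(x',y')$ we must show that
$$Q=\langle d^k,x'-x\rangle+\epsilon\alpha(y'-y)>0.$$
If $x\ne x^k$, then $\langle d^k,x'-x\rangle\ge s_k$ and $|y'-y|\le\alpha(s_k+s_{k+1})$. Hence $Q\ge s_k-\alpha^2(s_k+s_{k+1})>0$.

If $x=x^k$, then $y=0$ and $\epsilon=(-1)^{k+1}$. For points over the next segment, $\langle d^k,x'-x\rangle>0$ and $\epsilon y'\ge0$. For points over the remaining segments, $Q\ge\delta-s_1>0$. □

Obtuse sequences are exact proximal sequences. A related result for curves is proved in [4].

**Proposition 2.** *Let $x^0,\dots,x^N=0$ be obtuse in $\mathbb R^m$. There are $\mu_1,\dots,\mu_N>0$ and a polyhedral convex $f:\mathbb R^m\to\mathbb R$ such that $f(0)=0$, $f\ge\|\cdot\|_1$ and*
$$\mu_k(x^{k-1}-x^k)\in\partial f(x^k)\qquad(1\le k\le N).$$

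*Proof.* Put $f_{N+1}=\|\cdot\|_1$ and, for $k=N,\dots,1$,
$$f_k(x)=\max\{f_{k+1}(x),\ f_{k+1}(x^k)+\mu_k\langle x^{k-1}-x^k,x-x^k\rangle\}.$$
Since the sequence is obtuse, we can take $\mu_k$ so large that $f_k(x^j)=f_{k+1}(x^j)$ for all $j\ge k$. As $f_k\ge f_{k+1}$, the subgradients of $f_{k+1}$ at these points remain subgradients of $f_k$. Moreover, $\mu_k(x^{k-1}-x^k)\in\partial f_k(x^k)$. Take $f=f_1$. □

**Theorem 1.** *Let $\sigma\in(0,1)$. The following hold with either of the hybrid steps (2), (3).*

*i) If $n\ge2$ and $\sigma^2/(1-\sigma^2)>2^{1-n/2}$, there are a coercive polyhedral convex $g:\mathbb R^n\to\mathbb R$ with a unique minimizer, a periodic sequence $\{\lambda_k\}$ and a starting point for which the mixed method, with one hybrid step per period, may generate iterates with $\|z^k\|\to\infty$.*

*ii) If $\sigma\sqrt{4+\log_2\kappa}\ge31$, there is a positive definite quadratic form $g$ in dimension $2\lceil225/\sigma^2\rceil$ with the following property. For every $z^0\ne0$ there are parameters with $\sup\lambda_k/\inf\lambda_k\le\kappa$ for which the mixed method may generate iterates whose norms grow geometrically.*

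*Proof.* For item (i), put $\tau=\sigma/\sqrt{1-\sigma^2}$, so that $\tau^2\,2^{(n-2)/2}>1$. Proposition 1 gives a number $\beta\in(0,\tau)$ and an obtuse sequence in $\mathbb R^{n-1}$, with $\|x^0\|=1$ and $x^N=0$, whose length $L$ satisfies
$$\beta L>1/\tau.\tag{6}$$
Take $f$ and $\mu_k$ from Proposition 2, and define
$$g(x,t)=Mf(x)+|t|,$$
where $M\ge\tau$ will be chosen below. This function is coercive, and the origin is its only minimizer. We describe one period, starting from $z=(0,t)$ with $t>\tau+1/\tau$.

The first step is hybrid. Take
$$\lambda=\tau,\qquad\tilde z=(0,\,t-\tau-1/\tau),\qquad\tilde v=(-\tau x^0,1).$$
Since $\partial f(0)$ contains the unit ball, $\tilde v\in\partial g(\tilde z)$. The residual is $e=(-\tau x^0,-\tau^2)$, and
$$\|e\|=\tau\sqrt{1+\tau^2}=\sigma(1+\tau^2)=\sigma\lambda\|\tilde z-z\|.$$
Thus (1) holds. Since $\langle\tilde v,e\rangle=0$, we have $\lambda\langle\tilde v,z-\tilde z\rangle=\|\tilde v\|^2$. Hence (2) and (3) both lead to $(x^0,t-1/\tau)$.

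The next $N$ steps are plain. Write $u^k=x^{k-1}-x^k$. At a point $(x^{k-1},t')$ with $t'>0$, take
$$\lambda=M\mu_k,\qquad\tilde z=(x^k,\,t'+\beta\|u^k\|),\qquad\tilde v=(\lambda u^k,1)\in\partial g(\tilde z).$$
The residual is $(0,1+\lambda\beta\|u^k\|)$, so (1) reads
$$\frac1{M\mu_k\|u^k\|}+\beta\le\sigma\sqrt{1+\beta^2}.$$
Because $\beta<\tau$, this holds for all $k=1,\dots,N$ once $M$ is large.

The period ends at $(0,\,t-1/\tau+\beta L)$. By (6) it can be repeated indefinitely, and each repetition increases the last coordinate by the same positive amount. This proves (i).

For item (ii), let $m=\lceil225/\sigma^2\rceil$, $n=2m$ and
$$g(z)=\tfrac12\sum_{i=1}^n4^iz_i^2.$$
Given $z\ne0$, let $j$ be an index maximizing $2^i|z_i|$, and take $\lambda=4^j$. Two such parameters have ratio at most $4^{2m-1}\le\kappa$, because $4m+2\le961/\sigma^2\le4+\log_2\kappa$.

Let $\Theta$ be the diagonal matrix with entries $\theta_i=4^i/(4^i+4^j)$, and put $G=\Theta z$. From $|z_i|\le2^{j-i}|z_j|$ we get $|G_i|\le2^{-|i-j|}|z_j|$, while $|G_j|=|z_j|/2$. Consequently
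$$\|G\|_1\le5\|G\|,\qquad\|z\|_1\le2^{n+1}\|G\|.\tag{7}$$
For any vector $\varepsilon$ with $\|\varepsilon\|=\sigma\|G\|/2$, set
$$\tilde z=(I-\Theta)(z+\varepsilon),\qquad\tilde v=\nabla g(\tilde z)=\lambda(G+\Theta\varepsilon).$$
The residual is $\lambda\varepsilon$, and $\|z-\tilde z\|=\|G-(I-\Theta)\varepsilon\|\ge\|G\|/2$. Hence (1) holds.

Choose $s\in\{-1,1\}^n$ with $\langle s,z\rangle=\|z\|_1$, so that also $\langle s,G\rangle=\|G\|_1$. Put $\gamma=\sigma\|G\|/(2\sqrt m)$, and note that $\frac45m\gamma\ge6\|G\|$. We denote the next iterate by $z^+$.

If $j>m$, take $\varepsilon_i=\gamma s_i$ for $i\le m$ and $\varepsilon_i=0$ otherwise, and perform the plain step. Since $1-\theta_i\ge4/5$ for $i\le m$,
$$\langle s,z^+-z\rangle\ge-\|G\|_1+\tfrac45m\gamma\ge\|G\|.$$

If $j\le m$, take $\varepsilon_i=-\gamma s_i$ for $i>m$ and $\varepsilon_i=0$ otherwise, and perform the hybrid step. Then $z^+=z-b(G+\Theta\varepsilon)$, where $b=1$ for (3) and $b=\lambda\langle\tilde v,z-\tilde z\rangle/\|\tilde v\|^2$ for (2). Squaring the inequality $\|\tilde v-\lambda(z-\tilde z)\|\le\lambda\|z-\tilde z\|$ shows that $b\ge1/2$. Since $\theta_i\ge4/5$ for $i>m$,
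$$\langle s,z^+-z\rangle\ge b\left(-\|G\|_1+\tfrac45m\gamma\right)\ge\tfrac12\|G\|.$$

In both cases (7) gives $\|z^+\|_1\ge\langle s,z^+\rangle\ge(1+2^{-n-2})\|z\|_1$. □

**Remark:** For both functions, the iterates converge to the minimizer if the hybrid step is always taken [11, 12]. They also converge if it is never taken, since (5) then gives boundedness and $\tilde v^k\to0$.

**Remark:** For $\sigma>2/\sqrt5$, divergence already occurs with $g(x,t)=2|x|+|t|$ on $\mathbb R^2$ and $\lambda_k\equiv1$. At $(0,t)$ with $t>5$, the pair $\tilde z=(0,t-5)$, $\tilde v=(-2,1)$ satisfies (1), and either hybrid step leads to $(2,t-1)$. There the pair $\tilde z=(0,t+\delta)$, $\tilde v=(2,1)$ satisfies (1) for a small $\delta>0$ independent of $t$. A plain step leads to $(0,t+\delta)$.

## 3 Answering the second question

Write $r_k=\|z^k-P_k(z^k)\|$. The three kinds of steps satisfy a common estimate.

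**Proposition 3.** *If $\sigma\le1/3$, the mixed method satisfies, with $\rho=3\sigma$,*
$$\|z^{k+1}-P_k(z^k)\|\le\rho\,r_k\qquad\text{and}\qquad\|\tilde z^k-P_k(z^k)\|\le\rho\,r_k.\tag{8}$$

*Proof.* Let $d=z^k-\tilde z^k$. Since $\tilde z^k=P_k(z^k+e^k/\lambda_k)$ and $P_k$ is nonexpansive, $\|\tilde z^k-P_k(z^k)\|\le\sigma\|d\|$. Hence $\|d\|\le r_k/(1-\sigma)\le\frac32r_k$.

The point (3) is within $\sigma\|d\|$ of $\tilde z^k$. So is the point (2), which is the point of the line $z^k+\mathbb R\tilde v^k$ closest to $\tilde z^k$. In all cases, $\|z^{k+1}-P_k(z^k)\|\le2\sigma\|d\|\le3\sigma r_k$. □

The next two propositions deal with the dimension. A sequence $Y_0,\dots,Y_N$ is *self-contracted* if $\|Y_i-Y_j\|\le\|Y_k-Y_j\|$ whenever $k\le i\le j$.

**Proposition 4.** *A self-contracted sequence in $\mathbb R^d$ has length at most $d\,4^{d+1}\|Y_0-Y_N\|$.*

*Proof.* Expanding the defining inequality gives
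$$2\langle Y_k-Y_i,Y_k-Y_j\rangle\ge\|Y_k-Y_i\|^2\qquad(k\le i\le j).\tag{9}$$
Fix $k<N$ with $\ell_k=\|Y_k-Y_{k+1}\|>0$. Let $K$ be the convex cone generated by the vectors $Y_k-Y_j$, $j>k$. By (9), $K$ is contained in $K^*=\{\xi:\langle\xi,x\rangle\ge0\ \text{for all }x\in K\}$.

Let $B$ be the unit ball and $A=K^*\cap B$. By Moreau's decomposition, each point of $B$ is a difference of orthogonal vectors from $K$ and $K^*$. Hence $B\subset A-A$. The Rogers–Shephard inequality [10] states that $\operatorname{vol}(A-A)\le\binom{2d}d\operatorname{vol}A$ for every convex body $A\subset\mathbb R^d$. Therefore $\operatorname{vol}A\ge2\cdot4^{-d}\operatorname{vol}B$.

Put $\psi_k(\xi)=\max_{j\ge k}\langle\xi,Y_j\rangle$, so that $\psi_k\ge\psi_{k+1}$. By (9) with $i=k+1$, we have $\psi_k-\psi_{k+1}\ge\ell_k/(2d)$ on the set $A+(Y_k-Y_{k+1})/(d\ell_k)$. This set lies in $B'=(1+1/d)B$. Integrating over $B'$ and summing over $k$,
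$$\frac{\operatorname{vol}B}{d\,4^d}\sum_k\ell_k\le\int_{B'}(\psi_0-\psi_N)\le(1+1/d)^{d+1}\operatorname{vol}B\,\|Y_0-Y_N\|.$$
Finally, $(1+1/d)^{d+1}\le4$. □

The mixed method is not a descent method, so the sets in the next statement may be visited in any order.

**Proposition 5.** *Let $\Lambda=(n+1)4^{n+2}$ and $0\le\rho\le1/(32\Lambda^2)$. Let $C_0,\dots,C_N\subset\mathbb R^n$ be closed convex sets with a common point $c$, any two of them comparable by inclusion. Given points $z^0,\dots,z^N$, let $p^k$ be the projection of $z^k$ onto $C_k$, and let $r_k=\|z^k-p^k\|$. If $\|z^{k+1}-p^k\|\le\rho r_k$ for $k<N$, then*
$$\sum_{k=0}^Nr_k\le8\Lambda\|z^0-c\|.$$

*Proof.* Suppose first that $C_0\supset\dots\supset C_N$, but allow the larger tolerance $\eta=1/(16\Lambda^2)$ in place of $\rho$. We claim that $S=\sum_kr_k\le4\Lambda\|z^0-c\|$.

In $\mathbb R^{n+1}$, define
$$U_k=(z^k-p^k,\sqrt\eta\,r_k),\qquad Y_k=\sum_{i=k}^NU_i,\qquad Y_{N+1}=0.$$
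For $k<j\le N$,
$$\sum_{i=k+1}^j(z^i-p^i)=p^k-p^j+\sum_{i=k}^{j-1}(z^{i+1}-p^i).$$
Also $\langle z^k-p^k,p^k-p^j\rangle\ge0$, since $p^j\in C_k$. It follows that
$$\langle U_k,Y_{k+1}-Y_{j+1}\rangle\ge-\eta r_k\sum_{i=k}^{j-1}r_i+\eta r_k\sum_{i=k+1}^jr_i\ge-\eta r_k^2\ge-\tfrac12\|U_k\|^2.$$
This says that $\|Y_{k+1}-Y_{j+1}\|\le\|Y_k-Y_{j+1}\|$. Thus $\{Y_k\}$ is self-contracted, and Proposition 4 gives $S\le\Lambda\|Y_0\|$.

The first component of $Y_0$ is within $\eta S$ of $z^0-p^N$. The projections do not increase the distance to $c$, so $\|p^N-c\|\le\|z^0-c\|+\eta S$. Hence
$$S\le2\Lambda\|z^0-c\|+\Lambda(2\eta+\sqrt\eta)S\le2\Lambda\|z^0-c\|+S/2,$$
and the claim follows.

We treat the general case by induction on $N$, the case $N=0$ being trivial. Put $k_0=0$, and let $k_{i+1}$ be the first index $k>k_i$, if any, with $C_k\subset C_{k_i}$. Consider the indices strictly between $k_i$ and $k_{i+1}$, or all those after $k_i$ if $k_{i+1}$ does not exist. Their sets all contain $p^{k_i}$, and their first point is within $\rho r_{k_i}$ of $p^{k_i}$. By the induction hypothesis, the sum of $r_k$ over these indices is at most $8\Lambda\rho r_{k_i}\le r_{k_i}$.

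The projections at these indices do not increase the distance to $p^{k_i}$. Therefore
$$\|z^{k_{i+1}}-p^{k_i}\|\le2\rho r_{k_i}\le\eta r_{k_i}.$$
The claim now applies to the subsequence $\{z^{k_i}\}$, and $\sum_kr_k\le2\sum_ir_{k_i}\le8\Lambda\|z^0-c\|$. □

We turn to estimates that hold in any Hilbert space. In the next two propositions we assume that $h_k=1/\lambda_k\ge1$, and we put $t_0=0$, $t_{k+1}=t_k+h_k$.

An *exact polygon* is a curve $x:[t_i,\infty)\to H$ which is affine on $[t_k,t_{k+1}]$ and satisfies $x(t_{k+1})=P_k(x(t_k))$ for every $k\ge i$. We write $\dot x$ for its right derivative, and $\bar t=t_{k+1}$ when $t\in[t_k,t_{k+1})$. Then $-\dot x(t)\in\partial g(x(\bar t))$. Two standard facts follow, from the subgradient inequality and from monotonicity respectively.

(a) $g(x(t_k))-g(x(t_{k+1}))\ge h_k\|\dot x(t_k)\|^2$.

(b) $\|\dot x(t_k)\|\le\|w\|$ for every $w\in\partial g(x(t_k))$. In particular, $\|\dot x\|$ is nonincreasing.

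The following is a two-trajectory version of the regularizing estimates of Brézis [1] and Güler [6]. It will be essential that the right-hand side is a difference.

**Proposition 6.** *If $x,y$ are exact polygons defined at time $a$, and $b>a$, then*
$$(b-a)^2\big(\|\dot x(b)\|-\|\dot y(a)\|\big)_+^2\le\|x(a)-y(a)\|^2-\|x(b)-y(b)\|^2.$$

*Proof.* Let $v=-\dot x$ and $w=-\dot y$. For $t\in[a,b)$,
$$-\tfrac12\tfrac d{dt}\|x-y\|^2=\langle v(t)-w(t),x(\bar t)-y(\bar t)\rangle+(\bar t-t)\|v(t)-w(t)\|^2\ge0.\tag{10}$$
So we may assume that $\gamma=\|v(b)\|-\|w(a)\|>0$. By (b), $\|v(s)\|-\|w(t)\|\ge\gamma$ for all $s\in[a,\bar b)$. Two subgradient inequalities and (a) give
$$\begin{aligned}\langle v(t)-w(t),x(\bar t)-y(\bar t)\rangle&\ge g(x(\bar t))-g(y(\bar t))-\langle w(t),x(\bar t)-y(\bar t)\rangle\\&\ge g(x(\bar t))-g(x(\bar b))-\langle w(t),x(\bar t)-x(\bar b)\rangle\\&\ge\int_{\bar t}^{\bar b}\big(\|v(s)\|^2-\langle w(t),v(s)\rangle\big)\,ds\ \ge\ (\bar b-\bar t)\gamma^2.\end{aligned}$$
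Hence (10) is at least $(\bar b-t)\gamma^2\ge(b-t)\gamma^2$. Integrate over $[a,b]$. □

**Proposition 7.** *Let $z^0,\dots,z^{N-1}\in H$ be arbitrary, with $N\ge1$, and let $w\in\partial g(y)$. Put $\delta_0=\|z^0-y\|$ and $\delta_k=\|z^k-P_{k-1}(z^{k-1})\|$ for $1\le k<N$. If $m$ is an integer with $2^m\ge3t_N$, then*
$$\sum_{k<N}\|z^k-P_k(z^k)\|\le2t_N\|w\|+6\sqrt m\sum_{k<N}\delta_k.$$

*Proof.* For $a\in\mathbb R$, we define the curve $X_a$ obtained by deleting all errors made after time $a$.

- If $a\ge0$, let $k<N$ be the largest index with $t_k\le a$. Then $X_a$ is the exact polygon starting from $z^k$ at time $t_k$.
- If $a<0$, then $X_a$ is the exact polygon starting from $y$ at time $0$, extended by $X_a(t)=y-tw$ for $t<0$. By (b), its speed is nonincreasing and at most $\|w\|$.

Let $\alpha_j=2^j/4$ and
$$D_j(a,t)=\|X_a(a+t)-X_{a-3\alpha_j}(a+t)\|\qquad(t\ge0).$$
This vanishes for $a<0$, and it is nonincreasing in $t$ by (10). Define
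$$F_j(a)=D_j(a,\alpha_j),\qquad G_j(a)=D_j(a,2\alpha_j),\qquad A_j=\frac1{3\alpha_j}\int_{\mathbb R}F_j.$$
By (10) and the triangle inequality, $F_0(a)$ is at most the sum of the $\delta_k$ with $a-3\alpha_0<t_k\le a$. Hence
$$A_0\le\sum_{k<N}\delta_k.\tag{11}$$
Inserting the curve $X_{a-3\alpha_j}$, we also have
$$F_{j+1}(a)\le G_j(a)+D_j(a-3\alpha_j,5\alpha_j)\le G_j(a)+G_j(a-3\alpha_j).$$
Thus $A_{j+1}\le\frac1{3\alpha_j}\int G_j\le A_j$. Put $R_j=\alpha_j^{-1}(F_j^2-G_j^2)^{1/2}$. The Cauchy–Schwarz inequality gives
$$\int_{\mathbb R}R_j\le\frac1{\alpha_j}\Big(\int(F_j-G_j)\int(F_j+G_j)\Big)^{1/2}\le3\,(A_j^2-A_{j+1}^2)^{1/2}.$$
Applying it again to the sum over $j$,
$$\sum_{j<m}\int_{\mathbb R}R_j\le3\sqrt m\,A_0.\tag{12}$$

Now let $\phi_j(a)=\|\dot X_a(a+2\alpha_j)\|$. We have
$$\phi_j(a)\le\phi_{j+1}(a-3\alpha_j)+R_j(a).\tag{13}$$
For $a\ge0$ this is Proposition 6, applied to $X_a$ and $X_{a-3\alpha_j}$ on $[a+\alpha_j,a+2\alpha_j]$. For $a<0$ the two curves coincide, and (13) holds because their speed is nonincreasing.

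Start from $a\in[0,t_N)$ and apply (13) for $j=0,\dots,m-1$. The total shift is $\frac34(2^m-1)\ge t_N$. So $\phi_m$ is evaluated at a negative argument, where it is at most $\|w\|$. Integrating in $a$ and using (11) and (12),
$$\int_0^{t_N}\phi_0\le t_N\|w\|+3\sqrt m\sum_{k<N}\delta_k.$$
Finally, $\phi_0=\|z^k-P_k(z^k)\|/h_k$ on $[t_k,t_{k+1}-\frac12)$, and this interval has length at least $h_k/2$. □

We can now show that the examples of Theorem 1 have the least possible order.

**Theorem 2.** *Let $\{z^k\}$ be generated by the mixed method.*

*i) If $H=\mathbb R^n$ and $\sigma\le(n+1)^{-2}16^{-n-4}$, then $\sum\|z^{k+1}-z^k\|<\infty$ and $\sum\|\tilde z^k-P_k(z^k)\|<\infty$, and $\{z^k\}$ converges to a minimizer.*

*ii) If $H$ is arbitrary, $\sup\lambda_k/\inf\lambda_k\le\kappa<\infty$ and $\sigma\sqrt{4+\log_2\kappa}\le1/108$, then $\sum\|z^{k+1}-z^k\|^2<\infty$. If moreover $g$ is coercive, then $\{z^k\}$ is bounded and $g(\tilde z^k)\to\min g$.*

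*Proof.* In both cases (8) holds with $\rho=3\sigma$.

For item (i), observe that $P_k(z^k)$ is the projection of $z^k$ onto $C_k=\{z:g(z)\le g(P_k(z^k))\}$. These sets are pairwise comparable and contain every minimizer. The hypothesis gives $\rho\le1/(32\Lambda^2)$, so $\sum r_k<\infty$ by Proposition 5. By (8), both series converge, and so does $\{z^k\}$. The subgradients $\lambda_k(z^k-P_k(z^k))\in\partial g(P_k(z^k))$ tend to zero, so the limit is a minimizer.

For item (ii), divide $g$ and all the $\lambda_k$ by $\sup\lambda_k$. The resolvents are unchanged, and now $1\le h_k\le\kappa$. Split the iterations into consecutive blocks, numbered $0,1,\dots$, so that the sum of the $h_k$ over each block lies in $[\kappa,2\kappa)$. Take $m=\lceil\log_2(6\kappa)\rceil\le4+\log_2\kappa$, so that $\rho\sqrt m\le1/36$.

For block $i$, let $\zeta^i$ be its first iterate, $S_i$ the sum of its $r_k$, and $Q_i$ the composition of its resolvents in their given order. Define
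$$x^i=Q_i(\zeta^i),\qquad y^i=Q_{i+1}(x^i).$$
Let $v^i\in\partial g(x^i)$ and $w^i\in\partial g(y^i)$ be the subgradients produced by the last resolvent in each composition, and put $W_i=\kappa\|w^i\|$. By (8) and nonexpansiveness,
$$\|x^{i+1}-y^i\|\le\|\zeta^{i+1}-x^i\|\le\rho S_i.\tag{14}$$
Hence $\|\zeta^{i+1}-y^{i-1}\|\le\rho(S_{i-1}+S_i)$ for $i\ge1$.

Apply Proposition 7 to block $i+1$, with the pair $(y^{i-1},w^{i-1})$. Since $6\rho\sqrt m\le1/6$,
$$S_{i+1}\le4W_{i-1}+\tfrac16(S_{i-1}+S_i+S_{i+1})\qquad(i\ge1).$$
For $J\ge2$, write $\Sigma_J=(\sum_{i\le J}S_i^2)^{1/2}$ and $\Omega_J=(\sum_{i\le J}W_i^2)^{1/2}$, and let $K=S_0+S_1$. Minkowski's inequality gives $\Sigma_J\le K+4\Omega_J+\Sigma_J/2$. Therefore
$$\Sigma_J\le2K+8\Omega_J,\qquad\rho\Sigma_J\le K+\Omega_J/4.\tag{15}$$

Next apply Proposition 6 on block $i+1$ to the exact polygons starting from $\zeta^{i+1}$ and $y^{i-1}$, and let $b$ increase to the end of the block. Together with (b), this gives
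$$\kappa\|v^{i+1}\|\le W_{i-1}+\rho(S_{i-1}+S_i).$$
By (a) and (b), $g(y^i)\le g(x^i)-\kappa\|w^i\|^2$. By (14), $g(x^{i+1})\le g(y^i)+\rho S_i\|v^{i+1}\|$. Combining these three inequalities,
$$\kappa\big(g(x^{i+1})-g(x^i)\big)+W_i^2\le\rho S_i\big(W_{i-1}+\rho(S_{i-1}+S_i)\big).$$
Sum over $i=1,\dots,J$, and use the Cauchy–Schwarz inequality and (15):
$$\kappa\big(g(x^{J+1})-g(x^1)\big)+\Omega_J^2-W_0^2\le\rho\Sigma_J(\Omega_J+2\rho\Sigma_J)\le2K^2+2K\Omega_J+\tfrac38\Omega_J^2.$$
Since $g$ is bounded below, $\{\Omega_J\}$ is bounded, and then so is $\{g(x^J)\}$. By (15), $\sum r_k^2\le\sum S_i^2<\infty$. With (8), this proves the first assertion.

If $g$ is coercive, then $\{x^i\}$ is bounded. Every iterate in block $i$ is within $(1+2\rho)S_i$ of $x^i$, so $\{z^k\}$ is bounded. By (1) and (8), $\tilde z^k-z^k\to0$ and $\tilde v^k\to0$. For a minimizer $z^*$, we conclude that $g(\tilde z^k)-g(z^*)\le\langle\tilde v^k,\tilde z^k-z^*\rangle\to0$. □

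**Remark:** Coercivity cannot be dropped from the boundedness assertion in item (ii), because the example of [5] works with constant parameters and any $\sigma>0$.

**Remark:** Among quadratic functions, the dimension in Theorem 1(ii) also has the least possible order. For a positive semidefinite form on $\mathbb R^n$, written in an orthonormal eigenbasis, $\|P_k(z)\|_1=\|z\|_1-\|z-P_k(z)\|_1$. If $3\sigma\sqrt n\le1$, it follows from (8) that $\|z^k\|_1$ is nonincreasing.

**Remark:** The conclusions of Theorem 2 about $\{z^k\}$ use only the first inequality in (8). For small tolerances this inequality is equivalent, up to a constant factor, to Rockafellar's criterion [9]
$$\|z^{k+1}-P_k(z^k)\|\le\delta\|z^{k+1}-z^k\|,$$
taken with a constant $\delta$. By Proposition 3, the examples of Theorem 1 satisfy it too. So for coercive convex functions this criterion also admits divergence for every $\delta>0$. As $\delta\to0$, the least dimension has order $\log(1/\delta)$ and the least $\log\kappa$ has order $\delta^{-2}$.
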